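\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\overline{B}}
\newcommand{\R}{\overline{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{The number of servers lost to heavy tails in retrial queues with general retrial times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of the M/G/$c$ retrial queue with linear retrial policy, for nonlattice retrial times and i.i.d.\ service times whose mean residual life grows at most linearly. There is an explicit $\kappa\in\{0,1,\dots,\infty\}$, depending only on the service and retrial distributions, such that the system is stable at loads below $c-\kappa$ and the orbit tends to infinity in probability at loads above $c-\kappa$. For power tails with service index $\alpha>1$ and retrial index $\beta>1$ we find $\kappa=\lfloor(2-\beta)^+/(\beta(\alpha-1))\rfloor$. A nonlattice retrial distribution gives the full capacity $c$ for every service distribution with finite mean if and only if its tail is $O(t^{-2})$.
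\end{abstract}

\section*{Introduction}

Under the linear retrial policy, a customer who finds all servers busy joins an orbit and tries again after random delays, independently of the other customers. A large orbit should then leave the servers almost no idle time. One therefore expects $c$ servers to carry any load $\rho<c$, whatever the retrial distribution. Kernane (2008) states this for one server and stationary ergodic service times, in contrast with his conditions for the constant and control policies, which involve the retrial distribution. We ask how much capacity the linear policy can really lose. Under mild assumptions the loss is a whole number of servers, and every number occurs with service and retrial times of finite mean. For example, if both are Pareto with index $5/4$, ten servers are stable for $\rho<8$, while the orbit grows like $t^{1/12}$ for $8<\rho<9$ and like $t^{7/20}$ for $9<\rho<10$.

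The earlier multiserver results known to us all give the threshold $c$. For exponential retrial times see Morozov (2007) and Morozov and Phung-Duc (2017). For phase-type service and retrial times see He, Li and Zhao (2000) and Dayar and Orhan (2016). Phung-Duc (2019) gives a survey. For other retrial distributions, sufficient conditions were obtained by Koba and Kovalenko (2004) for the M/G/1 queue under an additional estimate, by Morozov and Nekrasova (2019) for new-better-than-used retrials, and by Nekrasova (2022) for one server by means of Lorden's inequality. Liang and Kulkarni (1993) showed by an example that $\rho<1$ does not suffice for general single server retrial queues. Our arrivals are Poisson, and the instability comes from the two tails together. An overload of length $y$ produces about $y$ blocked customers, who draw about $y^2$ retrial times. The longest of these can far outlast the overload, and such customers accumulate.

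To prove stability we bound the number of customers who make an attempt in a time slot by an order statistic of $c$ independent single server workloads. This bound holds even when the orbit diverges. Two ideas are borrowed. The fact that many retrying customers keep the servers busy underlies the regenerative analysis of Morozov (2007). The role of $\lceil c-\rho\rceil$ simultaneous long services, and the comparison with independent single server queues, come from work on first-come-first-served queues by Whitt (2000), Scheller-Wolf and Vesilo (2006) and Foss and Korshunov (2012). There the integer part of the load governs the tail of the delay, but the stability threshold remains $c$. Section 1 gives the model and the main theorem. Sections 2 and 3 prove the stability and instability conditions, and Section 4 treats particular distributions.

\section{Linear Retrial Policy with Several Servers}

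There are $c$ identical servers and no waiting room. Customers arrive in a Poisson process of rate $\lambda>0$. An attempt, first or repeated, that finds a free server starts a service. After a failed attempt the customer draws a new retrial time and attempts again when it has elapsed. Service times are i.i.d.\ copies of $\sigma>0$, with tail $\B$ and $\E\sigma<\infty$. Retrial times are i.i.d.\ copies of $r\in(0,\infty)$, with distribution $R$ and tail $\R$. Arrivals, service times and retrial times are independent, and ties are resolved by a fixed rule. Put $\rho=\lambda\E\sigma$.

The state $X(t)$ lists the residual service and retrial times just before $t$, and $Q(t)$ is the number of customers in orbit. The initial state is any fixed state with finitely many customers. We call the system \emph{stable} if it empties a.s.\ from every initial state, the time between successive emptyings has finite mean, and $X(t)$ converges in total variation to a law that does not depend on the initial state. We call it \emph{unstable} if $Q(t)\to\infty$ in probability from every initial state.

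Define
\[
H(y)=\int_y^\infty\B(v)\,dv,\qquad
\varphi(y)=\int_0^\infty\R(t)\,\I\{y^2\R(t)\le1\}\,dt,
\]
and, for integers $d\ge1$,
\[
I_d=\int_0^\infty\bigl(y\B(y)\bigr)^d\varphi(y)\,dy,\qquad
J_d=\int_0^\infty y\B(y)H(y)^{d-1}\varphi(y)\,dy .
\]
Note that $I_1=J_1$, that $\varphi\le\E r$, and that $\varphi\equiv\infty$ if $\E r=\infty$. The number of lost servers is
\[
\kappa=\sup\{d\ge1:I_d=\infty\},\qquad\sup\emptyset=0 .
\]
It depends on neither $\lambda$ nor $c$. The condition on the mean residual life is that, for some constant $C$,
\begin{equation}\label{A}
H(y)\le C\,y\B(y)\quad\text{for all large }y.
\end{equation}
It holds, for instance, for regularly varying tails of index $-\alpha<-1$ and for lognormal, Weibull, phase-type and bounded service times.

\begin{thm}\label{main}
If $\rho>c-\kappa$, the system is unstable. If $\rho<c-\kappa$, $R$ is nonlattice, and either $\kappa=0$ or \eqref{A} holds, the system is stable.
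\end{thm}

A change of time unit multiplies $I_d$ and $J_d$ by constants and replaces $\varphi(y)$ by $\varphi(sy)$ for some $s>0$. This does not affect their finiteness, because $\varphi$ is nonincreasing and both weights $w$ multiplying it satisfy $w(sy)\le s^dw(y)$ for $s\ge1$. In proving stability or instability we therefore take $\E\sigma=1$. Then $\rho=\lambda$ and $y\B(y)\le1$, so $I_d$ is nonincreasing in $d$.

\begin{proof}
We use Theorems \ref{stab} and \ref{instab} below. For the second assertion take $d=\kappa+1\le c$. Then $I_d<\infty$, hence $\varphi$ is bounded and $J_d<\infty$, and Theorem \ref{stab} applies. For the first assertion with $\kappa\ge1$, apply Theorem \ref{instab} with $d=\min(\kappa,c)$. There remains the case $\lambda>c$. If $D(t)$ services start in $[0,t)$, their lengths satisfy $\sum_{j\le D(t)}\min(\sigma_j,K)\le ct+cK$ for every $K$. Hence $\limsup D(t)/t\le c$, and $Q(t)\to\infty$ a.s.
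\end{proof}

We shall use a standard inequality. Let $N$ be the sum of an adapted sequence of indicators and $\Gamma$ the sum of their conditional probabilities given the past, both a.s.\ finite. The exponential supermartingale gives $\E\exp(zN-(e^z-1)\Gamma)\le1$ for all real $z$. With $z=1$, $z=-1$ and $z=\log(1/\varepsilon)$ we obtain
\begin{equation}\label{exp}
\begin{gathered}
\PP(N>2\Gamma+x)\le e^{-x},\qquad\PP(N<\Gamma/2-x)\le e^{-x},\\
\PP(N\ge1)\le\PP(\Gamma>\varepsilon)+3\varepsilon\qquad(0<\varepsilon<1).
\end{gathered}
\end{equation}

\section{Stability Condition}

\begin{thm}\label{stab}
Let $R$ be nonlattice and $1\le d\le c$. If $J_d<\infty$ and $\rho<c-d+1$, the system is stable.
\end{thm}

In the lemmas of this section we assume only that $R$ is nonlattice, $\E r<\infty$ and $\lambda<k:=c-d+1$. Slot $n$ is the interval $[nT,(n+1)T)$, where $T$ is a constant large enough to meet finitely many requirements below. Put
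\[
\delta=\frac{k-\lambda}{3k+3}<\frac13,\qquad\theta=\frac{\delta}{4c},\qquad h=\delta T,\qquad\gamma=kh .
\]
Constants $C$ may depend on $T$, the model and the initial state.

\subsection{Auxiliary single server queues}

Give each server $i$ and each slot $n\in\mathbb Z$ an independent i.i.d.\ list of service times, used in order for the services that $i$ starts in that slot. Likewise give each customer a separate list of retrial times for each slot. This does not change the law of the system. Let $\F_n$ be generated by the arrivals and lists of the slots before $n$.

For the list $\sigma_1,\sigma_2,\dots$ of $(n,i)$, with partial sums $S_j$, put
\[
\nu_{n,i}=\min\{j:S_j\ge T\},\quad
g_{n,i}=\max_{1\le j\le\nu_{n,i}}\max(S_j-j,\sigma_j),\quad
\eta_{n,i}=\lfloor g_{n,i}/h\rfloor .
\]
Server $i$ starts at most $\nu_{n,i}$ services in slot $n$. Dropping the indices, we have for all $K,\varepsilon>0$
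\[
g\le K+\sum_{j\le\nu}\bigl((\sigma_j-K)^++\varepsilon\bigr)+\sup_{j\ge0}\sum_{l\le j}\bigl(\min(\sigma_l,K)-1-\varepsilon\bigr).
\]
The supremum has finite mean, and $\E\nu\sim T$. Wald's identity thus gives $\E g=o(T)$. We take $T$ so large that $\E\eta<1$ and $h\ge2$. Since $g<T+\sigma_\nu$,
\begin{equation}\label{eta}
\PP(\eta>y)\le\E\nu\;\B(hy-T)\le C\B(y+1),\qquad y\ge T+1 .
\end{equation}

Let $\zeta_i(n)=\max_{m\le n}\sum_{l=m}^{n-1}(\eta_{l,i}-1)$. These are the stationary solutions of
\[
\zeta_i(n+1)=(\zeta_i(n)+\eta_{n,i}-1)^+,
\]
and they are independent for different $i$. Let $Y_n$ be the $d$th largest of $\zeta_1(n),\dots,\zeta_c(n)$, and let $Z_n=\min_{i\le d}\zeta_i(n)$. Both sequences decrease by at most one in each step, and $(Y_n)$ is bounded by a sum of $\binom cd$ sequences distributed as $(Z_n)$.

Write $A_n$ for the number of arrivals in slot $n$, $D_n$ for the number of services started in it, and $O_n$ for the total idle time of the servers in it.

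\begin{lem}\label{work}
The residual service time of server $i$ at $nT$ is at most $h\zeta_i(n)+C$. For $0\le m\le n$,
\[
\sum_{l=m}^{n-1}(D_l+O_l)\ge k(T-2h)(n-m)-\gamma Y_n-C .
\]
\end{lem}

\begin{proof}
Let $b$ be the residual service time of server $i$ at $mT$. If that service began in slot $j<m$, then $b\le g_{j,i}-(m-1-j)T$. Since $\sum_{l=j}^{n-1}g_{l,i}\le h\zeta_i(n)+2h(n-j)$ and $2h\le T$, we get
\[
b+\sum_{l=m}^{n-1}g_{l,i}\le h\zeta_i(n)+2h(n-m)+C .
\]
This also holds if the server is idle or still performs its initial service. Taking $m=n$ gives the first claim.

The total length of the services that $i$ starts in slot $l$ exceeds their number by at most $g_{l,i}$. So the busy time of $i$ in $[mT,nT)$ is at most its number of starts plus the right side above. Add these inequalities over $k$ servers with $\zeta_i(n)\le Y_n$.
\end{proof}

\begin{lem}\label{series}
Let $G(x)=\int_0^xy\B(y)H(y)^{d-1}dy$.

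(a) $\E[Z_0;Z_0\le x]\le C(1+G(x))$.

(b) For any finite or infinite sequence $4\le x_{u_0}\le x_{u_0+1}\le\cdots$,
\[
\PP(Z_{-u}>x_u\text{ for some }u)\le\PP(Z_0\ge x_{u_0}/4)+C\sum_u\frac{1+G(x_u)}{x_u^2}.
\]

(c) If $J_d<\infty$, then $\sum_{u\ge1}Y_{-u}\R((u-1)T)<\infty$ a.s.
\end{lem}

\begin{proof}
(a) We may assume $\PP(\eta\ge2)>0$, since otherwise $Z_0=0$. The variable $\zeta_i(0)$ is the maximum of a random walk with steps $\eta-1$. It is therefore a sum of i.i.d.\ strict ascending ladder heights $M_{i,1},M_{i,2},\dots$, with an independent geometric number of terms. The walk is transient, so its expected number of visits to a site is bounded. Summing over the position just before the ladder step gives $\PP(M_{i,1}=y)\le C\PP(\eta>y)$. By \eqref{eta}, for integers $y\ge T+1$,
\[
\PP(M_{i,1}=y)\le C\B(y),\qquad\PP(M_{i,1}\ge y)\le CH(y).
\]
The minimum is subadditive in each argument, so $Z_0\le\sum_{j_1,\dots,j_d}\min_iM_{i,j_i}$, where $j_i$ runs over the terms of $\zeta_i(0)$. Each summand is at most $Z_0$. Hence
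\[
\E[Z_0;Z_0\le x]\le C\,\E[\min_iM_{i,1};\min_iM_{i,1}\le x]
\le C+C\sum_{2\le y\le x}y\B(y)H(y)^{d-1},
\]
and the last sum is at most $2G(x)$.

(b) Let $\vartheta$ be uniform on $[1/2,1]$ and independent of $Z$, and put $z_u=\lfloor\vartheta x_u\rfloor$. Then $z_u\in[x_u/4,x_u]$, and it takes each value with probability at most $2/x_u$. So
\[
\PP(Z_{-u}=z_u)\le8x_u^{-2}\,\E[Z_0;Z_0\le x_u].
\]
We have $Z_{-u-1}\le Z_{-u}+1$ and $z_{u+1}\ge z_u$. Thus if $Z_{-u_0}<z_{u_0}$ and $Z_{-u}\ne z_u$ for all $u$, then $Z_{-u}<z_u$ for all $u$. Now use (a).

(c) Put $q_u=\R((u-1)T)$, which we may assume positive, and $x_u=q_u^{-1/2}$. The function
\[
qG(q^{-1/2})=\int_0^1v\,\B(v/\sqrt q)\,H(v/\sqrt q)^{d-1}dv
\]
is nondecreasing in $q$. Its integral over $t$ at $q=\R(t)$ is $J_d$. Hence $\sum_uq_u(1+G(x_u))<\infty$. By (a), $\sum_uq_uZ_{-u}\I\{Z_{-u}\le x_u\}$ has finite mean. By (b) with $u_0\to\infty$, a.s.\ $Z_{-u}\le x_u$ for all large $u$. This proves the claim for $Z$, and hence for $Y$.
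\end{proof}

\subsection{The number of attempting customers}

A customer is \emph{active} in slot $n$ if it makes an attempt there. Let $a_n$ be the number of active customers. These customers and their first attempts in the slot are determined by $\F_n$ and the arrivals in the slot. From its first attempt, the customer's list generates a renewal process of \emph{potential attempts}, which it follows within the slot until it is served. The first potential attempt at or after $(n+1)T$ is its \emph{exit epoch} for slot $n$. If the customer is still in orbit at $(n+1)T$, this is the time of its next attempt.

Call slot $n$ \emph{crowded} if at least $K$ customers in orbit at $nT$ have their next attempt before $nT+\theta T$. This event belongs to $\F_n$.

\begin{lem}\label{idle}
For every large $T$ there is $K$ such that $\E[O_n\mid\F_n]\le h$ whenever slot $n$ is crowded.
\end{lem}

\begin{proof}
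Let $\varepsilon=\delta/(16c)$. As $R$ is nonlattice with finite mean, the forward recurrence time converges in law to the density $\R/\E r$. So there are $p,t_0>0$ such that a renewal process started at $0$ has a point in $[t,t+\varepsilon)$ with probability at least $p$, for all $t\ge t_0$.

Cut $[nT+\theta T+t_0,(n+1)T)$ into cells of length $\varepsilon$ and a shorter remainder. Given $\F_n$, each of the $K$ customers has a potential attempt in a given cell with probability at least $p$, independently of the others. The law of $\sum_i\nu_{n,i}$ does not depend on $K$. Hence for large $K$, with conditional probability at least $1-\delta/(4c)$, every cell contains potential attempts of more than $\sum_i\nu_{n,i}$ customers.

On that event every cell contains an attempt by a customer who is not served in the slot, and so an instant at which all servers are busy. Server $i$ has at most $\nu_{n,i}+1$ idle periods in the slot, and each lasts at most $2\varepsilon$ after time $nT+\theta T+t_0$. Therefore
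\[
\E[O_n\mid\F_n]\le c\theta T+ct_0+2\varepsilon c(\E\nu+1)+h/4 .
\]
For large $T$ each term is at most $h/4$.
\end{proof}

Call a sequence $(\xi_n)_{n\ge0}$ of nonnegative random variables \emph{light} if $\sup_n\PP(\xi_n>x)\le Ce^{-x/C}$. Sums of two light sequences are light. By a union bound, if $(\xi_n)$ is light and $s>0$, so is $\max_{0\le m\le n}(\xi_m-s(n-m))$.

\begin{lem}\label{key}
There is a light sequence $(\xi_n)$ such that $a_n\le2\gamma Y_n+\xi_n$ for all $n\ge0$.
\end{lem}

\begin{proof}
For integers $\ell\ge0$, let $L_n(\ell)$ count the customers in orbit at $nT$ whose next attempt is before $(n+\ell)T$. Put
\[
W_n=\max_{\ell\ge0}\bigl(L_n(\ell)-h\ell\bigr),\qquad
a_n^*=\max_{0\le j\le n}\bigl(a_j-4\gamma(n-j)\bigr).
\]
Counting customers gives $L_{n+1}(\ell)+D_n\le L_n(\ell+1)+A_n$ and $a_n=L_n(1)+A_n$. Hence
\begin{equation}\label{rec}
W_{n+1}\le W_n+h+A_n-D_n,\qquad a_n\le W_n+h+A_n .
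\end{equation}

\emph{Step 1: slots that are not crowded.} Let $U(T)=\sum_{j\ge0}\PP(r_1+\dots+r_j<T)$, and for $v\ge1$ put
\[
\pi_v=U(T)\,\PP\bigl(r>\theta T,\ (v-1)T<r<(v+1)T\bigr).
\]
A customer active in slot $j$ has on average at most $U(T)$ potential attempts in that slot. So $\pi_v$ bounds the conditional probability that its exit epoch lies in slot $j+v$ and is at least $(j+1)T+\theta T$. A value $r>\theta T$ contributes to at most two indices $v$, both less than $(1+1/\theta)r/T$. Thus
\[
\varepsilon_T:=\sum_{v\ge1}v\pi_v\le2(1+1/\theta)\frac{U(T)}{T}\,\E[r;r>\theta T]\longrightarrow0\quad(T\to\infty).
\]
We take $T$ so large that $\varepsilon_T\le1/(16k)$.

Let $V_n(\ell)$ count the exit epochs of slots $0,\dots,n-1$ that lie in $[nT+\theta T,(n+\ell)T)$. Reveal the slots in order: first the arrivals, then the lists of the active customers one at a time, then the remaining lists. The conditional probabilities of the indicators counted by $V_n(\ell)$ add up to at most
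\begin{align*}
\Lambda_n(\ell)&=\sum_{u=1}^na_{n-u}\sum_{v=u}^{u+\ell-1}\pi_v
\le\sum_{v\ge1}\pi_v\min(v,\ell)\,(a_n^*+4\gamma v)\\
&\le\varepsilon_T(a_n^*+4\gamma\ell)\le\frac{a_n^*}{16}+\frac{h\ell}4 .
\end{align*}
By \eqref{exp} and a union bound, $\max_{\ell\ge0}(V_n(\ell)-2\Lambda_n(\ell)-h\ell/2)$ is light. If slot $n$ is not crowded, or if $n=0$, then $L_n(\ell)\le K+Q(0)+V_n(\ell)$. So there is a light sequence $\xi'$ such that
\begin{equation}\label{quiet}
W_n\le a_n^*/8+\xi_n'\qquad\text{if $n=0$ or slot $n$ is not crowded.}
\end{equation}

\emph{Step 2: runs of crowded slots.} The sequence
\[
\chi_n=\max_{0\le m\le n}\sum_{l=m}^{n-1}\bigl(A_l+O_l\,\I\{l\text{ crowded}\}-\lambda T-2h\bigr)
\]
is light. Indeed, Chernoff's bound applies to sums of $A_l-\lambda T-h/2$. Azuma's inequality applies to sums of $O_l\I\{l\text{ crowded}\}-3h/2$, since these terms are bounded and have conditional means at most $-h/2$ by Lemma \ref{idle}. Both bounds are exponentially small in the level and in $n-m$.

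Let $m\le n$ be the last slot that is not crowded, or $m=0$ if there is none. By \eqref{rec}, Lemma \ref{work} and $O_m\le cT$,
\[
W_n\le W_m+\bigl(3h+\lambda T-k(T-2h)\bigr)(n-m)+\gamma Y_n+\chi_n+C .
\]
The coefficient of $n-m$ equals $-\gamma$, by the choice of $\delta$. Apply \eqref{quiet} at $m$ and use $a_m^*\le a_n^*+4\gamma(n-m)$ to obtain
\[
W_n\le a_n^*/8+\gamma Y_n+\bigl(\xi_m'-\gamma(n-m)/2\bigr)+\chi_n+C .
\]
With \eqref{rec} this gives $a_n\le a_n^*/8+\gamma Y_n+\xi_n''$ for all $n$, with $\xi''$ light.

\emph{Step 3: removing $a_n^*$.} For $j\le n$ we have $a_j^*\le a_n^*+4\gamma(n-j)$ and $Y_j\le Y_n+n-j$. Therefore
\[
a_j-4\gamma(n-j)\le a_n^*/8+\gamma Y_n+\bigl(\xi_j''-\gamma(n-j)\bigr).
\]
Maximizing over $j$ bounds $\frac78a_n^*$ by $\gamma Y_n$ plus a light sequence. Finally, $a_n\le a_n^*$.
\end{proof}

\subsection{Proof of Theorem \ref{stab}}

Since $J_d<\infty$, we have $\E r<\infty$ and the lemmas apply. Let $N_n(\ell)$ count the exit epochs of slots $0,\dots,n-1$ that are at least $(n+\ell)T$. Apart from initial customers who have not yet attempted, at most $N_n(\ell)$ customers in orbit at $nT$ have residual retrial time at least $\ell T$. As in Step 1, and by Lemma \ref{key}, the conditional probabilities of the indicators counted by $N_n(\ell)$ add up to at most
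\begin{equation}\label{comp}
\Gamma_n(\ell)=U(T)\sum_{u=1}^n(2\gamma Y_{n-u}+\xi_{n-u})\,\R((u+\ell-1)T).
\end{equation}
By stationarity, the part containing $Y$ is stochastically bounded by a constant times $\sum_{u\ge1}Y_{-u}\R((u+\ell-1)T)$. By Lemma \ref{series}(c), this series is a.s.\ finite and tends to $0$ as $\ell\to\infty$. The part containing $\xi$ has mean at most $C\sum_{u\ge\ell}\R(uT)$. Thus $\Gamma_n(0)$ is tight, and $\Gamma_n(\ell)\to0$ in probability as $\ell\to\infty$, uniformly in $n$.

By \eqref{exp}, both $Q(nT)$ and the largest residual retrial time at $nT$ are tight. So are the residual service times, by Lemma \ref{work}. For an integer $x$, let $\mathcal K_x$ be the set of states with at most $x$ customers and all residual times at most $x$. We have shown that
\begin{equation}\label{tight}
\inf_n\PP(X(nT)\in\mathcal K_x)\to1\qquad(x\to\infty).
\end{equation}

Choose a multiple $y\ge x$ of $T$ with $\PP(\sigma\le y)>0$ and $\PP(1/y\le r\le y)>0$, and let $t_x=(3x+2)y$. Start in $\mathcal K_x$. With a probability $p_x>0$ that does not depend on the state, there is no arrival for a time $t_x$, the next $x$ service times are at most $y$, and the next $\lceil x(yt_x+1)\rceil$ retrial times lie in $[1/y,y]$. On this event a service starts at least every $3y$ time units while the orbit is nonempty, so the system is empty at time $t_x$.

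By \eqref{tight}, a.s.\ some $\mathcal K_x$ is visited by $X(nT)$ infinitely often. L\'evy's zero-one law then shows that the system empties a.s. The emptying times are regeneration times. A cycle begins with an independent exponential empty period, so its length has a density. If its mean were infinite, the renewal theorem would give $\PP(X(t)\text{ is empty})\to0$, contradicting \eqref{tight} and $p_x>0$. Finally, a regenerative process with a.s.\ finite delay and spread-out cycle length of finite mean converges in total variation, to a limit that does not depend on the delay (Asmussen, 2003, Section VI.1). \qed

\section{Instability Condition}

In this section $R$ is arbitrary. We number the service times $\sigma_1,\sigma_2,\dots$ and the retrial times $r_1,r_2,\dots$ in the order in which they are drawn.

\begin{thm}\label{instab}
Let $1\le d\le c$. If $I_d=\infty$ and $\rho>c-d$, the system is unstable.
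\end{thm}

\begin{lem}\label{jam}
Let $1\le d\le c$, $\lambda>c-d$ and $\E r<\infty$. There are $\varepsilon,y_0>0$ such that, for all $y\ge y_0$ and every initial state,
\[
\PP\bigl(\text{at least $\varepsilon y^2$ attempts fail in }[0,y)\bigr)\ge\varepsilon\bigl(y\B(y)\bigr)^d .
\]
\end{lem}

\begin{proof}
Put $\Delta=\lambda-c+d>0$ and $n=\lfloor\tau y\rfloor$, where $\tau\in(0,1/2)$ is a small constant. In this proof $C$ depends only on $c$ and $\lambda$. Consider the event that exactly $d$ of $\sigma_1,\dots,\sigma_n$ exceed $y$ and the others add up to at most $2n$. Its probability is
\[
\binom nd\B(y)^d\,\PP(\sigma_1+\dots+\sigma_{n-d}\le2n),
\]
which for large $y$ is at least a positive constant times $(y\B(y))^d$. Condition on values of $\sigma_1,\dots,\sigma_n$ in this event.

Let $\Theta$ be the time in $[0,y)$ during which some server is free and fewer than $n$ services have started. Every arrival during this time starts a service. The compensation formula for the Poisson process gives $\lambda\E\Theta\le n$, so $\Theta\le2n/\lambda$ with probability at least $1/2$.

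Let $A(t)$ and $D(t)$ count arrivals and service starts in $[0,t)$. By the law of large numbers, the following hold with probability tending to one as $y\to\infty$:
\begin{gather}
A(t)\ge\lambda t-\tau y\quad\text{for all }t\le y,\label{l1}\\
\sum_{j=n+1}^{n+l}\min(\sigma_j,\tau y)\ge(1-\tau)l-\tau y\quad\text{for all }l\ge0,\label{l2}\\
r_1+\dots+r_{l_0}<\Delta y^2/4,\qquad l_0=\lceil\Delta y^2/(8\E r)\rceil.\label{l3}
\end{gather}
These events do not involve the initial state or $\sigma_1,\dots,\sigma_n$. For large $y$ they hold together with $\Theta\le2n/\lambda$ with conditional probability at least $1/4$. Assume that they do.

Call a server \emph{held} if it performs an initial service or one of the $d$ long ones. From the $n$th start until time $y$, at least $d$ servers are held. Before that start, if fewer than $d$ are held, some server is free or performs one of the $n-d$ short services. So at least $d$ servers are held throughout $[0,y)$, except for a total time of at most $2n+\Theta\le C\tau y$.

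It follows that the work done by time $t\le y$ on services with index greater than $n$ is at most $(c-d)t+C\tau y$. At most $c$ of those started are unfinished. Hence \eqref{l2} gives $D(t)\le(c-d)t+C\tau y$. By \eqref{l1}, at least $\Delta t-C\tau y$ of the customers who arrived in $[0,t)$ are in orbit at time $t$.

For small $\tau$, the new customers therefore spend a total time of at least $\Delta y^2/4$ in orbit during $[0,y)$. This total is at most the sum of the retrial times drawn in $[0,y)$. By \eqref{l3}, more than $l_0$ were drawn, one for each failed attempt.
\end{proof}

\begin{proof}[Proof of Theorem \ref{instab}]
Failed attempts at times $s<t$ that are followed by retrial times exceeding $t-s$ belong to distinct customers in orbit at $t$. By \eqref{exp},
\begin{equation}\label{low}
\PP\bigl(Q(t)<\Gamma(t)/2-x\bigr)\le e^{-x},\qquad
\Gamma(t)=\sum_{\text{failed attempts at }s<t}\R(t-s).
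\end{equation}
It suffices to prove that $\Gamma(t)\to\infty$ in probability.

Suppose first that $\E r<\infty$. Put $f(q)=q\int_0^{q^{-1/2}}(v\B(v))^ddv$ and $f(0)=0$. Then $f\le1$ on $[0,1]$ and $I_d=\int_0^\infty f(\R(s))\,ds$. For $l\ge0$ choose $s_l\in[2^{l+1},2^{l+2})$ at which $f(\R(s))$ is at least its average over this interval, and put $q_l=\R(s_l)$. Then $\sum_l2^lf(q_l)=\infty$.

Take $y_0$ to be a power of two, and let $y$ run over the powers of two with $y\ge y_0$. We have
\[
f(q)\le qy_0+2^dq\sum_{y:\,y^2q\le1}y\,(y\B(y))^d .
\]
Here $\sum_l2^lq_l<\infty$. Moreover, the sum of $2^lq_ly(y\B(y))^d$ over the pairs with $2^l<y$ and $y^2q_l\le1$ is at most $\sum_yy\B(y)<\infty$. Consequently
\begin{equation}\label{div}
\sum_l\ \sum_{y\le2^l,\ y^2q_l\le1}2^lq_l\,y\,(y\B(y))^d=\infty .
\end{equation}

Fix $t$. For every pair $(l,y)$ in \eqref{div} with $2^{l+1}\le t$, cut $[t-2^{l+1},t-2^l)$ into \emph{blocks} of length $y$. Any two blocks are nested or disjoint. Give such a block $P$ the weight $w_P=y^2q_l\le1$, and put $p_P=\varepsilon(y\B(y))^d$. The weights of all blocks contained in $P$ add up to at most $2w_P$.

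Let $E_P$ be the event that at least $\varepsilon y^2$ attempts fail in $P$. On $E_P$ these attempts contribute at least $\varepsilon w_P$ to $\Gamma(t)$. Considering the maximal blocks for which $E_P$ occurs, we obtain
\[
\Gamma(t)\ge\frac\varepsilon2\sum_Pw_P\,\I\{E_P\}.
\]
By Lemma \ref{jam}, the conditional probability $\widehat p_P$ of $E_P$, given the history before $P$, is at least $p_P$. Put $\iota_P=\I\{E_P\}\,p_P/\widehat p_P$, with $0/0=0$. Then $0\le\iota_P\le\I\{E_P\}$, and the conditional mean of $\iota_P$ is the constant $p_P$. Hence the variables of disjoint blocks are uncorrelated. For $S=\sum_Pw_P\iota_P$ this gives
\[
\operatorname{Var}S\le2\sum_P\sum_{P'\subseteq P}w_Pw_{P'}\,p_P\le4\,\E S .
\]
By \eqref{div}, $\E S\to\infty$ as $t\to\infty$. Chebyshev's inequality shows that $S$, and hence $\Gamma(t)$, tends to infinity in probability.

If $\E r=\infty$, fix $y>0$ with $\B(y)>0$. An interval of length $y$ contains a failed attempt if it contains $c+1$ arrivals and the next $c$ service times exceed $y$. This has a fixed probability $p>0$ from every state. Repeat the second moment argument with the disjoint blocks $[t-jy,t-(j-1)y)$, $1\le j\le t/y$, the events that they contain a failed attempt, and the weights $\R(jy)$, whose sum diverges.
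\end{proof}

\section{Particular Distributions}

\subsection{Power tails}

Assume that $\B(y)\asymp y^{-\alpha}$ and $\R(t)\asymp t^{-\beta}$, where $\asymp$ means that the ratio stays between positive constants for large arguments.

\begin{thm}\label{power}
Let $\alpha,\beta>1$ and let $R$ be nonlattice. The system is stable for $\rho<c-\kappa$ and unstable for $\rho>c-\kappa$, where
\[
\kappa=\left\lfloor\frac{(2-\beta)^+}{\beta(\alpha-1)}\right\rfloor .
\]
Suppose further that $c-d<\rho<c-d+1$ for some $1\le d\le c$, and that $\omega=1+d(\alpha-1)$ satisfies $\omega\beta<2$. Then $Q(t)$ is of exact order $t^{2/\omega-\beta}$:
\[
\lim_{M\to\infty}\liminf_{t\to\infty}\PP\Bigl(M^{-1}\le\frac{Q(t)}{t^{2/\omega-\beta}}\le M\Bigr)=1 .
\]
\end{thm}

\begin{proof}
Condition \eqref{A} holds, and $\varphi(y)\asymp y^{2/\beta-2}$. So $I_d=\infty$ exactly when $d(\alpha-1)\le2/\beta-1$, and Theorem \ref{main} gives the first assertion.

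For the lower bound on $Q(t)$, take $\lfloor t/y\rfloor$ disjoint intervals of length $y=\tau t^{1/\omega}$ in $[0,t)$. Since $(y\B(y))^d\asymp y^{1-\omega}$, Lemma \ref{jam} shows that for large $t$ one of them contains $\varepsilon y^2$ failed attempts with probability at least $1-\exp(-\tau^{-\omega}/C)$. In that case $\Gamma(t)\ge\varepsilon y^2\R(t)\ge\tau^2t^{2/\omega-\beta}/C$. Apply \eqref{low} and let $\tau\to0$.

For the upper bound, note that $\omega<2$, so $1+G(x)\le Cx^{2-\omega}$ for $x\ge1$. Since $\omega\beta<2$, we can choose $0<s<1/\omega$ with $s(2-\omega)>\beta-1$. For $M\ge4$ put $x_u=Mn^{1/\omega}(u/n)^s$, $1\le u\le n$. By Lemma \ref{series}(b),
\[
\PP(Z_{-u}>x_u\text{ for some }1\le u\le n)\le\PP(Z_0\ge M/4)+CM^{-\omega}.
\]
By Lemma \ref{series}(a),
\[
\sum_{u=1}^n\R((u-1)T)\,\E[Z_{-u};Z_{-u}\le x_u]\le C\sum_{u=1}^nu^{-\beta}x_u^{2-\omega}\le CM^{2-\omega}n^{2/\omega-\beta}.
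\]
So $\Gamma_n(0)/n^{2/\omega-\beta}$ is tight, with $\Gamma_n(0)$ as in \eqref{comp}. By \eqref{exp}, so is $Q(nT)/n^{2/\omega-\beta}$. Finally, $Q(t)\le Q(nT)+A_n$ for $t$ in slot $n$.
\end{proof}

\subsection{Retrial distributions that never cost a server}

If $\E\sigma^2<\infty$ and $\E r<\infty$, then $I_1\le\E\sigma^2\,\E r/2$ and $\kappa=0$. For unrestricted service times there is a dichotomy.

\begin{thm}
If $R$ is nonlattice and $\R(t)=O(t^{-2})$, the system is stable whenever $\rho<c$, for every service distribution with finite mean. If $\limsup t^2\R(t)=\infty$, there is a service distribution with finite mean for which the system is unstable for every $c\ge1$ and every $\lambda>0$.
\end{thm}

\begin{proof}
If $\R(t)\le C/t^2$, then $\varphi(y)\le\int_0^\infty\min(Ct^{-2},y^{-2})\,dt=2\sqrt C/y$. Hence $I_1\le2\sqrt C\,\E\sigma$ and $\kappa=0$.

In the second case choose $t_j\to\infty$ with $t_j^2\R(t_j)\to\infty$ and $\sup_{t\le t_j}t^2\R(t)\le2t_j^2\R(t_j)$. Put $y_j=(8\R(t_j))^{-1/2}$. On $[t_j/2,t_j]$ we have $y_j^{-2}/8\le\R\le y_j^{-2}$, so $\varphi(y)\ge t_j/(16y_j^2)$ for $y\le y_j$. Passing to a subsequence, assume $y_j\ge1$ and $t_j/y_j\ge2^{j^2}$. Give $\sigma$ the mass $2^{-j}/y_j$ at $2y_j$ for $j\ge1$, and the remaining mass at $1$. Then $\E\sigma\le3$, and for all $d$ and $j$,
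\[
I_d\ge\frac{t_j}{16(d+1)y_j}\bigl(y_j\B(y_j)\bigr)^d\ge\frac{2^{j^2-jd}}{16(d+1)}.
\]
Thus $\kappa=\infty$. Theorem \ref{main} gives both assertions.
\end{proof}

\begin{rem}
The stability assertion in Theorem 1 of Kernane (2008) needs a further hypothesis. It concerns the orbit size $Q_n$ at the $n$th departure, for $c=1$. Take Pareto distributions with $\alpha,\beta>1$ and $\alpha\beta\le2$, so that $Q(t)\to\infty$ in probability for every $\lambda>0$. A departure in $[m,m+1)$ that leaves at most $x$ customers forces $Q(m+1)$ to be at most $x$ plus the number of arrivals in that interval. The numbers of departures in unit intervals have bounded second moments, so the expected number of such departures before $t$ is $o(t)$. The $n$th departure time has mean $O(n)$, because an idle period ends at the next arrival at the latest. Hence $n^{-1}\sum_{j\le n}\PP(Q_j\le x)\to0$, and $(Q_n)$ is not tight. The argument in that paper treats the residual retrial times as part of a stationary driving sequence, which they need not be.
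\end{rem}

\begin{rem}
If $R$ is nonlattice with finite mean, Lemma \ref{key} with $d=1$ shows that $(a_n)$ is tight for every $\rho<c$. Thus for $c-\kappa<\rho<c$ the orbit diverges while the number of customers seen by the servers in a slot stays bounded in probability.
\end{rem}

\begin{rem}
We have not treated the boundary $\rho=c-\kappa$ or dependent service times. If \eqref{A} fails, Theorems \ref{stab} and \ref{instab} still apply, but they may leave a gap between the stable and the unstable loads.
\end{rem}

\begin{thebibliography}{99}
\bibitem{As} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
\bibitem{DO} Dayar, T., Orhan, M.C. (2016). Steady-state analysis of a multiclass MAP/PH/$c$ queue with acyclic PH retrials. \emph{J. Appl. Probab.} 53.
\bibitem{FK} Foss, S., Korshunov, D. (2012). On large delays in multi-server queues with heavy tails. \emph{Math. Oper. Res.} 37, 201--218.
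\bibitem{HLZ} He, Q.-M., Li, H., Zhao, Y.Q. (2000). Ergodicity of the BMAP/PH/$s$/$s+K$ retrial queue with PH-retrial times. \emph{Queueing Systems} 35, 323--347.
\bibitem{Ke} Kernane, T. (2008). Conditions for stability and instability of retrial queueing systems with general retrial times. arXiv:0802.1812.
\bibitem{KK} Koba, E.V., Kovalenko, I.N. (2004). Paper on the ergodicity of the M/G/1 retrial queue with nonlattice retrial times, cited here as described in Kernane (2008).
\bibitem{LK} Liang, H.-M., Kulkarni, V.G. (1993). Stability condition for a single-server retrial queue. \emph{Adv. Appl. Probab.} 25, 690--701.
\bibitem{Mo} Morozov, E. (2007). A multiserver retrial queue: regenerative stability analysis. \emph{Queueing Systems} 56, 157--168.
\bibitem{MN} Morozov, E., Nekrasova, R. (2019). Stability conditions of a multiclass system with NBU retrials. In \emph{Queueing Theory and Network Applications}. Springer.
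\bibitem{MP} Morozov, E., Phung-Duc, T. (2017). Stability analysis of a multiclass retrial system with classical retrial policy. \emph{Perform. Eval.} 112, 15--26.
\bibitem{Ne} Nekrasova, R. (2022). Sufficient stability conditions for a multi-orbit retrial system with general retrials under classical retrial policy. doi:10.1007/978-3-030-97110-6\_19.
\bibitem{PD} Phung-Duc, T. (2019). Retrial queueing models: a survey on theory and applications. arXiv:1906.09560.
\bibitem{SV} Scheller-Wolf, A., Vesilo, R. (2006). Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. \emph{Queueing Systems} 54, 221--232.
\bibitem{Wh} Whitt, W. (2000). The impact of a heavy-tailed service-time distribution upon the M/GI/$s$ waiting-time distribution. \emph{Queueing Systems} 36, 71--87.
\end{thebibliography}

\end{document}
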